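\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Size-Independent Linear Approximation of the NIMFA Epidemic Model on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulations suggest that a mean-field epidemic on a large network evolves in very few dimensions. We prove this for the continuous-time NIMFA model on undirected networks above the epidemic threshold. Suppose that every node starts from at least $\eta$ times its steady-state, and that the largest total rate at a node is at most $S$ times the smallest curing rate. Then, at all times and up to a root-mean-square error $\epsilon$, the deviation from the steady-state is the output of a stable linear system of order $O(\log\frac1\epsilon\,\log\frac1{\eta\epsilon}\,\log\frac S\epsilon)$. The system matrix depends only on $\epsilon,\eta,S$, and not on the size or topology of the network. For small $\epsilon$, $\eta\le\epsilon$ and $S\ge3$, this order is optimal up to a constant factor, as long as it is at most $1/\epsilon$. Directed networks with $N$ nodes can require $\Omega(\sqrt N)$ dimensions for fixed $\epsilon,\eta,S$. As a consequence of the upper bound, each such outbreak on an undirected network is reproduced within $\epsilon$ on a reweighted subnetwork whose average degree is polylogarithmic in $S/(\eta\epsilon)$.
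\end{abstract}

\section{Introduction}\label{sec:introduction}
Network models of epidemics assign one equation to every group of a population. They capture heterogeneous contacts, at the price of a large nonlinear system with no known solution formula. We ask how many dimensions a single outbreak actually uses.

Let $v_i(t)\in[0,1]$ be the infected fraction of group $i=1,\dots,N$, let $\delta_i$ be its curing rate, and let $\beta_{ij}$ be the rate at which group $j$ infects group $i$.

\begin{definition}[NIMFA Model \cite{LY,VOK}]
With $B=(\beta_{ij})$, the viral state $v(t)$ evolves for $t\ge0$ by
\begin{equation}\label{nimfa}
v_i'=f_i(v):=-\delta_iv_i+(1-v_i)(Bv)_i,\qquad i=1,\dots,N.
\end{equation}
A \emph{steady-state} is a vector $v_\infty\in(0,1)^N$ with $f(v_\infty)=0$.
\end{definition}

In their study of the Euler discretisation of (\ref{nimfa}), Prasse and Van Mieghem \cite[Question Q2]{PV} ask for a simple approximate description of the viral state. They enclose it between linear time-invariant (LTI) systems of order $N$. These bounds are accurate near the healthy state or near $v_\infty$, but no accuracy is guaranteed in between. The same authors found numerically that the rank of a matrix of viral state samples stops growing with $N$ \cite{PVrec}, and that a few vectors, the \emph{agitation modes}, span a whole trajectory to high accuracy \cite{PVpred}. We measure this effect in the root-mean-square norm $\|\cdot\|$ of Section \ref{sec:nomenclature}.

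\begin{definition}[Number of Modes]
The number of modes $\dim_\epsilon(v)$ is the smallest dimension of a subspace of $\mathbb R^N$ whose distance to $v(t)$ is at most $\epsilon$ for every $t\ge0$.
\end{definition}

Suppose that $v(0)\ge\eta v_\infty$ and $\max_i(\delta_i+\sum_j\beta_{ij})\le S\min_i\delta_i$, and let $\epsilon,\eta\le1/3$. We prove four results.
\begin{enumerate}
\item[R1.] \emph{One small LTI system serves all undirected networks.} Up to the error $\epsilon$, and for all $t\ge0$, the vector $v(t)-v_\infty$ is a linear combination of
\[
O\Big(\log\frac1\epsilon\,\log\frac1{\eta\epsilon}\,\log\frac S\epsilon\Big)
\]
decaying exponentials. The exponents depend only on $\epsilon,\eta,S$. No bound on $N$, no spectral gap and no minimal distance to the epidemic threshold is needed (Theorem \ref{thm:lti}).

\item[R2.] \emph{The order is optimal for small seeds.} If $\epsilon$ is small, $\eta\le\epsilon$, $S\ge3$, and the product of logarithms is at most $1/\epsilon$, then some connected undirected network needs this many modes, up to a constant factor (Theorem \ref{thm:lower}). In particular, for $\eta=\epsilon$ and fixed $S\ge3$, the worst-case number of modes is $\Theta(\log^3(1/\epsilon))$.

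\item[R3.] \emph{Directed networks behave differently.} They can need $\Omega(\sqrt N)$ modes for $\epsilon=1/100$, $\eta=1/3$ and $S=4$ (Theorem \ref{thm:directed}).

\item[R4.] \emph{One outbreak does not reveal whether the network is dense.} An outbreak on an undirected network is reproduced within $\epsilon$, for all times, on a reweighted subnetwork of average degree $O(\log^6(S/(\eta\epsilon)))$ (Theorem \ref{thm:sparse}).
\end{enumerate}
The main step is an estimate in which neither the network nor the rates appear. On every undirected network, the $n$-th time derivative obeys $\|v^{(n)}(t)\|\le n!\,(C(n+\log(1/\eta))/t)^n$ with an absolute constant $C$ (Theorem \ref{thm:smooth}).

Section \ref{sec:related} discusses earlier work, and Sections \ref{sec:nomenclature} and \ref{sec:assumptions} fix notation and assumptions. The derivative estimate is developed in Section \ref{sec:smooth}. Section \ref{sec:lti} contains R1, Section \ref{sec:lower} contains R2 and R3, and Section \ref{sec:sparse} contains R4. The proofs are in the appendices.

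\section{Related Work}\label{sec:related}
Global stability of the steady-state of (\ref{nimfa}) is due to Lajmanovich and Yorke \cite{LY}; for discrete time, see \cite{PV,Liu}. Persoons \emph{et al.} \cite{PSPV} conjectured network-independent bounds on the decay of the prevalence towards its limit. Persoons and Van Mieghem \cite{PeV} report proofs from an anonymous preprint and present the subthreshold case. Those results concern the prevalence, and they are sharper for decay from above than our auxiliary Lemma \ref{lem:convergence}.

Low-dimensional descriptions of (\ref{nimfa}) are known in special situations. One mode suffices asymptotically as a network approaches the epidemic threshold \cite{PVthr}. Equitable partitions give exact reductions, and other partitions give bounds whose quality depends on the network \cite{BOMP,PDV}. Spectral submanifolds yield reduced models for a given network \cite{BJL}. Keliger \cite{Kel} shows that, on a given network, outbreaks from vanishing seeds follow one curve up to a time shift. Keliger and Horv\'ath \cite{KH} prove, for large networks, that prediction is robust while reconstruction is ill-conditioned; this is the closest work to R4. We know of no earlier polylogarithmic bound on the number of modes that is uniform over undirected networks and over time, and of no matching lower bound.

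We borrow several tools. Treating the speed of time as a complex parameter is a standard device for parabolic equations \cite{Ang}. One case of Lemma \ref{lem:dissipation} is the inequality behind the $L^q$-analyticity of symmetric Markov semigroups \cite{LP}. We also use the ground-state (Picone) identity, cut-off functions of Ehrenpreis type and Jackson's theorem \cite{DL}. What is new is that the estimates for the nonlinear flow lose nothing in $N$, in the rates, or over long times.

\section{Nomenclature}\label{sec:nomenclature}
We write $u$ for the all-one vector, $s=u-v$ for the susceptible fractions, $s_\infty=u-v_\infty$, and $\Delta v=v-v_\infty$. Products, quotients, powers and inequalities of vectors are taken componentwise. Group $i$ has a population share $\alpha_i>0$, with $\sum_i\alpha_i=1$, and
\[
\langle x,y\rangle=\sum_i\alpha_ix_i\bar y_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad c_{ij}=\alpha_i\beta_{ij}.
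\]
We abbreviate $K=\log(1/\eta)$ and $L=\log(1/\epsilon)$. Throughout, $\epsilon,\eta\in(0,1/3]$, so that $K,L\ge1$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\section{Assumptions}\label{sec:assumptions}
\begin{assumption}\label{a:rates}
The rates satisfy $\delta_i>0$ and $\beta_{ij}\ge0$, and a steady-state $v_\infty\in(0,1)^N$ exists.
\end{assumption}
For a strongly connected network, this says that the epidemic is above the threshold \cite{LY}. We do not require connectivity.
\begin{assumption}\label{a:undirected}
The network is undirected, in the sense that $c_{ij}=c_{ji}$ for all $i,j$.
\end{assumption}
This covers every symmetric $B$, with $\alpha_i=1/N$, and also reciprocal contacts between groups of unequal size.
\begin{assumption}\label{a:initial}
The initial state satisfies $\eta v_\infty\le v(0)\le u$.
\end{assumption}
\begin{assumption}\label{a:scale}
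For every node $i$, we have $\delta_i+\sum_j\beta_{ij}\le1$ and $\delta_i\ge1/S$.
\end{assumption}
Assumption \ref{a:scale} only fixes the unit of time and defines $S$. The parameters $\eta$ and $S$ enter the number of modes through their logarithms, and Theorem \ref{thm:lower} shows that neither can be dropped.

\section{Smoothness of the Viral State Dynamics}\label{sec:smooth}
A part of the network in which the epidemic can grow quickly must saturate early. The first lemma expresses this as a spectral bound.
\begin{lemma}\label{lem:spectral}
Under Assumptions \ref{a:rates}--\ref{a:initial}, for every $t>0$ and $y\in\mathbb R^N$,
\[
\langle y,By\rangle\le\sum_i\alpha_i\Big(\delta_i+\frac Kt\Big)\frac{y_i^2}{s_i(t)}.
\]
\end{lemma}
\begin{proof}
Appendix \ref{app:spectral}.
\end{proof}
We also need some polynomial rate of convergence that does not depend on the network.
\begin{lemma}\label{lem:convergence}
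Under Assumptions \ref{a:rates}--\ref{a:scale}, we have $\|\Delta v(t)\|\le\epsilon/2$ for all $t\ge t_*:=KS^2(6/\epsilon)^3$.
\end{lemma}
\begin{proof}
Appendix \ref{app:convergence}.
\end{proof}

In \cite{PV}, the equations are expanded around $v_\infty$. We expand around the moving state $v(t)$ and use relative deviations. Let $\phi=v'/v$ be the vector of growth rates. Substitution in (\ref{nimfa}) gives, for $x\in\mathbb C^N$,
\begin{equation}\label{expansion}
f\big(v(u+x)\big)=v\big(\phi(u+x)+\cL x-Q(x,x)\big),
\end{equation}
where
\[
(\cL x)_i=\sum_j\beta_{ij}v_j\Big(\frac{s_i}{v_i}(x_j-x_i)-x_i\Big),\qquad
Q(x,y)_i=x_i\sum_j\beta_{ij}v_jy_j .
\]
For a real vector $a$, we define
\[
\cD(a)=\frac12\sum_{i,j}c_{ij}v_iv_j\big(\sqrt{s_i}\,a_i-\sqrt{s_j}\,a_j\big)^2 .
\]
All three objects depend on time through $v(t)$. Given $q$, we write $x^*=\bar x|x|^{q-2}$ for $x\in\mathbb C$.

\begin{lemma}\label{lem:dissipation}
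Let Assumptions \ref{a:rates}--\ref{a:initial} hold and let $t>0$. For every real vector $a$,
\begin{equation}\label{hardy}
\sum_i\alpha_iv_i^2\Big(\phi_i-\frac Kt\Big)a_i^2\le\cD(a).
\end{equation}
For every $q\ge100$, every $\zeta\in\mathbb C$ with $|\zeta-1|\le1/(100q)$, and every $x\in\mathbb C^N$,
\begin{equation}\label{dissipation}
q\re\Big(\zeta\sum_i\alpha_iv_i^2x_i^*(\cL x)_i\Big)\le-3\cD(|x|^{q/2})-\sum_{i,j}c_{ij}v_i^2v_j\Big(\frac q2|x_i|^q+|x_j|^q\Big).
\end{equation}
\end{lemma}
\begin{proof}
Appendix \ref{app:dissipation}.
\end{proof}
The weights $\alpha_iv_i^2$ grow at the rates $2\phi_i$. By (\ref{hardy}), this costs $2\cD$ plus a term of order $K/t$, whereas (\ref{dissipation}) supplies $3\cD$. The surplus forces the growth rates to decay.

\begin{proposition}[Decay of the Growth Rates]\label{prop:growth}
Under Assumptions \ref{a:rates}--\ref{a:initial}, for all $q\ge100$ and $t>0$,
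\[
\Big(\sum_i\alpha_iv_i^2(t)|\phi_i(t)|^q\Big)^{1/q}\le\frac{q+3K}{t}.
\]
\end{proposition}
\begin{proof}
Appendix \ref{app:growth}.
\end{proof}
The last sum in (\ref{dissipation}) controls $x$ at both ends of each link, with the same weights as in the nonlinearity $Q$. This lets us pass to all higher derivatives.

\begin{theorem}[Network-Independent Smoothness]\label{thm:smooth}
Under Assumptions \ref{a:rates}--\ref{a:initial}, for every integer $n\ge1$ and every $t>0$,
\[
\|v^{(n)}(t)\|\le n!\,\Big(\frac{200\,(100n+3K)}{t}\Big)^n .
\]
\end{theorem}
\begin{proof}
Appendix \ref{app:smooth}.
\end{proof}
We have not tried to optimise the numerical constants, here or below.

\section{A Universal Linear System for the Viral State Dynamics}\label{sec:lti}
\begin{theorem}[Universal LTI System]\label{thm:lti}
For all $\epsilon,\eta\in(0,1/3]$ and $S\ge1$, there is an asymptotically stable real system $x'=Ax$, $x(0)=x_0$, of order
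\[
m\le C\log\frac1\epsilon\,\log\frac1{\eta\epsilon}\,\log\frac S\epsilon
\]
with the following property. For every $N$, and every network and initial state that satisfy Assumptions \ref{a:rates}--\ref{a:scale}, there is a real $N\times m$ matrix $Y$ such that
\[
\|v(t)-v_\infty-Yx(t)\|\le\epsilon\qquad\text{for all }t\ge0 .
\]
In particular, $\dim_\epsilon(v)\le m+1$.
\end{theorem}
\begin{proof}
Appendix \ref{app:lti}.
\end{proof}
The eigenvalues of $A$ are listed in (\ref{exponents}). The network and the initial state enter only through $v_\infty$ and $Y$. The matrix $Y$ is computed from the trajectory, so the theorem describes an outbreak and does not by itself forecast one. For any sampling time $T$, the samples $v(kT)$ are described in the same way by the recursion $x[k+1]=e^{AT}x[k]$.

Replacing $\epsilon$ by $\epsilon/\sqrt N$ gives upper and lower bounds at every node, as in \cite{PV}, now with a prescribed gap.
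\begin{corollary}[Bounds at Every Node]
Let Assumptions \ref{a:rates}--\ref{a:scale} hold with $\alpha_i=1/N$. There is a stable LTI system of order $O(\log^3(NS/(\eta\epsilon)))$ such that $\hat v(t)=v_\infty+Yx(t)$ satisfies $\hat v(t)-\epsilon u\le v(t)\le\hat v(t)+\epsilon u$ for all $t\ge0$.
\end{corollary}

\section{Lower Bounds on the Number of Modes}\label{sec:lower}
For $\eta\le\epsilon$, the order in Theorem \ref{thm:lti} is at most $C\Gamma$, where
\[
\Gamma=\log\frac1\epsilon\,\log\frac1\eta\,\log\frac S\epsilon .
\]
The three factors have a simple meaning. There are about $\log(S/\epsilon)$ time scales. On each of them, groups can take off at about $\log(1/\eta)$ distinct times. Resolving the groups that take off near one such time takes about $\log(1/\epsilon)$ modes. All of this can occur in one network.

\begin{theorem}[Optimality]\label{thm:lower}
There is an absolute constant $\epsilon_0>0$ such that the following holds. If $\eta\le\epsilon\le\epsilon_0$, $S\ge3$ and $\Gamma\le1/\epsilon$, then there are a connected network and an initial state $v(0)\le v_\infty$ that satisfy Assumptions \ref{a:rates}--\ref{a:scale} with $\alpha_i=1/N$, and for which $\dim_\epsilon(v)\ge c\,\Gamma$.
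\end{theorem}
\begin{proof}
Appendix \ref{app:lower}.
\end{proof}
In this range, therefore, even a subspace fitted to the individual outbreak cannot beat the universal system by more than a constant factor in the worst case. The next result shows that Assumption \ref{a:undirected} is essential.

\begin{theorem}[Directed Networks]\label{thm:directed}
For infinitely many $N$, there are a strongly connected directed network on $N$ nodes and an initial state that satisfy Assumptions \ref{a:rates}, \ref{a:initial} and \ref{a:scale} with $\eta=1/3$ and $S=4$, and for which $\dim_{1/100}(v)\ge c\sqrt N$. Here $\alpha_i=1/N$.
\end{theorem}
\begin{proof}
Appendix \ref{app:directed}.
\end{proof}

\section{Limits of Network Reconstruction}\label{sec:sparse}
In the experiments of \cite{PVpred}, networks that differ greatly from the true one generate almost the same trajectory, and this is attributed to the small number of modes. For (\ref{nimfa}), Theorem \ref{thm:lti} and Lemma \ref{lem:spectral} turn that explanation into a theorem.

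\begin{theorem}[Sparse Surrogate Network]\label{thm:sparse}
Let Assumptions \ref{a:rates}--\ref{a:scale} hold. There is a matrix $\tilde B\ge0$ with at most $CN\log^6(S/(\eta\epsilon))$ non-zero entries such that:
\begin{enumerate}
\item $\tilde B$ satisfies Assumption \ref{a:undirected} with the same $\alpha$, and $\tilde\beta_{ij}=0$ whenever $\beta_{ij}=0$;
\item $\tilde B$ has the same row sums as $B$ and, with the same curing rates, the same steady-state;
\item the solution $\tilde v$ for $\tilde B$ with $\tilde v(0)=v(0)$ satisfies $\|\tilde v(t)-v(t)\|\le\epsilon$ for all $t\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix \ref{app:sparse}.
\end{proof}
For example, let $B$ be symmetric and let $S$ and $1/\eta$ be polynomial in $N$. Observing every node of one outbreak at all times, with an error tolerance of $N^{-10}$, cannot exclude that the weighted network has only $O(N\log^6N)$ links.

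\section{Conclusions}
On undirected networks, the time derivatives of a NIMFA outbreak obey bounds that depend only on the seed size $\eta$. As a result, the whole outbreak is approximated by a universal linear system whose order, for given $\epsilon,\eta,S$, does not depend on the number of nodes. We determined this order up to a constant factor in the range of Theorem \ref{thm:lower}, and we showed that no size-independent bound holds for directed networks.

Two questions remain open. We have not determined the optimal order when $\log(1/\eta)$ is much smaller than $\log(1/\epsilon)$. Moreover, our proof rescales continuous time. It covers (\ref{nimfa}) and its exact samples, but not the Euler recursion of \cite{PV}.

\appendix

\section{Proof of Lemma \ref{lem:spectral}}\label{app:spectral}
We first collect facts that are used throughout. The system (\ref{nimfa}) is cooperative on the invariant cube $[0,1]^N$. Hence its flow preserves the componentwise order, and a solution is non-decreasing (non-increasing) if initially $f\ge0$ ($f\le0$) \cite{Smith}. Let $\underline v$ be the solution that starts at $\eta v_\infty$, and let $\underline s=u-\underline v$. Since $f(\eta v_\infty)=\eta(1-\eta)v_\infty\,(Bv_\infty)\ge0$, the solution $\underline v$ is non-decreasing, and
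\[
\eta v_\infty\le\underline v(t)\le v_\infty,\qquad \underline v(t)\le v(t).
\]
Furthermore, $s_i'=\delta_i-(\delta_i+(Bv)_i)s_i$, so $s_i(t)>0$ for $t>0$. Under Assumption \ref{a:scale} we have $s_i'\ge1/S-s_i$, and thus
\begin{equation}\label{slower}
s_{\infty,i}\ge\frac1S,\qquad s_i(t)\ge\frac1{2S}\quad\text{for }t\ge1 .
\end{equation}
For $h>0$ and real $y$, expanding the square and using $c_{ij}=c_{ji}$ gives the ground-state identity
\begin{equation}\label{ground}
\langle y,By\rangle=\sum_i\alpha_i\frac{(Bh)_i}{h_i}y_i^2-\frac12\sum_{i,j}c_{ij}h_ih_j\Big(\frac{y_i}{h_i}-\frac{y_j}{h_j}\Big)^2 .
\end{equation}

To prove the lemma, take $h=\underline v(\tau)$ in (\ref{ground}) and drop the last sum. By (\ref{nimfa}),
\[
\frac{(B\underline v)_i}{\underline v_i}=\frac{\delta_i}{\underline s_i}+\frac{d}{d\tau}\log\frac{\underline v_i}{\underline s_i}.
\]
Now average over $\tau\in[0,t]$. The first term is at most $\delta_i/\underline s_i(t)$ by monotonicity. The increment of the logarithm is at most
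\[
K+\log\frac1{\underline s_i(t)}\le K+\frac1{\underline s_i(t)}-1\le\frac K{\underline s_i(t)},
\]
because $K\ge1$. The lemma follows from $\underline s(t)\ge s(t)$.

\section{Proof of Lemma \ref{lem:convergence}}\label{app:convergence}
Let $\overline v$ be the solution that starts at $u$, and let $\overline s=u-\overline v$. Then $\underline v\le v\le\overline v$.

First let $d=v_\infty-\underline v(t)$, so that $0\le d\le v_\infty$. We apply Lemma \ref{lem:spectral} to the solution $\underline v$ with $y=v_\infty$. Since $Bv_\infty=\delta v_\infty/s_\infty$ and $\underline s_i\ge1/S$,
\[
\frac{\|d\|^3}{S}\le\frac1S\sum_i\alpha_id_i^3\le\sum_i\alpha_i\delta_iv_{\infty,i}^2\Big(\frac1{s_{\infty,i}}-\frac1{\underline s_i}\Big)\le\frac{KS}{t}.
\]

Next let $d=\overline v-v_\infty\ge0$. It is non-increasing and satisfies $d'=-\delta d/s_\infty+\overline s\,(Bd)$. By (\ref{ground}) with $h=v_\infty$, we have $\langle d,Bd\rangle\le\sum_i\alpha_i\delta_id_i^2/s_{\infty,i}$. With (\ref{slower}) we obtain, for $t\ge1$,
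\[
2S\langle d,d'\rangle\le\sum_i\alpha_i\frac{d_id_i'}{\overline s_i}\le-\sum_i\alpha_i\frac{\delta_i\overline v_id_i^2}{s_{\infty,i}\overline s_i}\le-\frac{\|d\|^3}{S}.
\]
Since $\|d(1)\|\le1$, integration gives $\|d(t)\|\le2S^2/t$. Altogether, for $t\ge KS^2$,
\[
\|\Delta v(t)\|\le(KS^2/t)^{1/3}+2S^2/t\le3(KS^2/t)^{1/3},
\]
and the right side is at most $\epsilon/2$ for $t\ge t_*$.

\section{Proof of Lemma \ref{lem:dissipation}}\label{app:dissipation}
\subsection{Inequality (\ref{hardy})}
Take $h=v$ and $y=v\sqrt s\,a$ in (\ref{ground}). Since $(Bv)_i/v_i=(\phi_i+\delta_i)/s_i$, we obtain
\[
\langle y,By\rangle=\sum_i\alpha_iv_i^2(\phi_i+\delta_i)a_i^2-\cD(a).
\]
By Lemma \ref{lem:spectral}, the left side is at most $\sum_i\alpha_iv_i^2(\delta_i+K/t)a_i^2$.

\subsection{Inequality (\ref{dissipation})}
We argue link by link. For $x,y\in\mathbb C$ and $\sigma_1,\sigma_2\in[0,1]$, put $a=|x|^{q/2}$, $b=|y|^{q/2}$ and
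\begin{align*}
F={}&q\re\Big(\zeta\big[\sigma_1(y-x)x^*-(1-\sigma_1)a^2+\sigma_2(x-y)y^*-(1-\sigma_2)b^2\big]\Big)\\
&+3(\sqrt{\sigma_1}\,a-\sqrt{\sigma_2}\,b)^2+(1-\sigma_1)\Big(\frac q2a^2+b^2\Big)+(1-\sigma_2)\Big(\frac q2b^2+a^2\Big).
\end{align*}
Insert $(x,y,\sigma_1,\sigma_2)=(x_i,x_j,s_i,s_j)$ and sum over $i,j$ with the symmetric weights $\frac12c_{ij}v_iv_j$. The result is the left side of (\ref{dissipation}) minus its right side. Thus it suffices to show $F\le0$. Since $\sqrt{\sigma_1\sigma_2}$ is concave, $F$ is convex in $(\sigma_1,\sigma_2)$, and we only need to check the corners of $[0,1]^2$. Note that $q\re\zeta\ge q-0.01$ and $q|\zeta|\le q+0.01$.

\emph{Corner $(0,0)$.} Here $F=(-q\re\zeta+q/2+1)(a^2+b^2)\le0$.

\emph{Corners $(0,1)$ and $(1,0)$.} By symmetry, consider $(0,1)$. Using $|x||y|^{q-1}\le a^2+b^2$, we find
\[
F\le q|x||y|^{q-1}-(q/2-0.02)a^2-(q-4.02)b^2 .
\]
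The weighted arithmetic-geometric mean inequality gives $q|x||y|^{q-1}\le\theta^{1-q}a^2+(q-1)\theta b^2$ for every $\theta>0$. Choose $\theta=(q-4.02)/(q-1)$. For $q\ge100$,
\[
\theta^{1-q}\le\exp\Big(\frac{3.02(q-1)}{q-4.02}\Big)<23<\frac q2-0.02,
\]
so $F\le0$.

\emph{Corner $(1,1)$.} Here $F=-q\re(\zeta Z)+3(a-b)^2$ with $Z=(x-y)(x^*-y^*)$. We may assume $x\ne y$. Let $\gamma(\lambda)=y+\lambda(x-y)$, and write $(x-y)\bar\gamma/|\gamma|=\xi+\mathrm i\xi_\perp$ with real $\xi,\xi_\perp$. Then $\xi=d|\gamma|/d\lambda$, and differentiating $\gamma^*$ gives
\[
Z=\int_0^1|\gamma|^{q-2}\big(\xi^2+\xi_\perp^2+(q-2)\xi(\xi+\mathrm i\xi_\perp)\big)\,d\lambda .
\]
Hence $|Z|\le q\re Z$, which implies $\re(\zeta Z)\ge0.99\re Z$. By the Cauchy--Schwarz inequality,
\[
\re Z\ge(q-1)\int_0^1|\gamma|^{q-2}\xi^2\,d\lambda=\frac{4(q-1)}{q^2}\int_0^1\Big(\frac{d}{d\lambda}|\gamma|^{q/2}\Big)^2d\lambda\ge\frac{4(q-1)}{q^2}(a-b)^2 .
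\]
Therefore $q\re(\zeta Z)\ge4\cdot0.99^2(a-b)^2\ge3(a-b)^2$.

\section{Proof of Proposition \ref{prop:growth}}\label{app:growth}
By (\ref{expansion}), the Jacobian of $f$ at $v$ maps $v'=v\phi$ to $v(\phi^2+\cL\phi)$. Since also $v''=v(\phi^2+\phi')$, we have $\phi'=\cL\phi$.

Let $\phi_\pm=\max(\pm\phi,0)$ and $M_q^\pm=\sum_i\alpha_iv_i^2\phi_{\pm,i}^q$. The off-diagonal entries of $\cL$ are non-negative, so $(\phi_{\pm,i}^q)'\le q\phi_{\pm,i}^{q-1}(\cL\phi_\pm)_i$. From $(v_i^2)'=2\phi_iv_i^2$ and (\ref{dissipation}) with $\zeta=1$, we get
\[
(M_q^\pm)'\le-3\cD(\phi_\pm^{q/2})\pm2M_{q+1}^\pm .
\]
By (\ref{hardy}), $\cD(\phi_+^{q/2})\ge M_{q+1}^+-(K/t)M_q^+$. Hence $M_q=M_q^++M_q^-$ satisfies
\[
M_q'\le-M_{q+1}+\frac{3K}tM_q\le-M_q^{1+1/q}+\frac{3K}tM_q ,
\]
where the second step is H\"older's inequality with $\sum_i\alpha_iv_i^2\le1$. If $M_q$ vanishes at some time, then $v$ is constant and there is nothing to prove. Otherwise,
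\[
\big(t^{3K/q}M_q^{-1/q}\big)'\ge t^{3K/q}/q .
\]
Integrating over $[\tau,t]$ and letting $\tau\downarrow0$ yields $M_q^{-1/q}(t)\ge t/(q+3K)$.

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
Fix $n$ and $t$, and set
\[
p=100n,\qquad t_0=t\exp\Big(-\frac p{p+3K}\Big).
\]
We run the epidemic at the speed $1+z$ from time $t_0$ on, and we estimate the Taylor coefficients in $z$.

\subsection{Expansion in the Speed of Time}
For complex $z,\zeta$, consider on $[t_0,t]$ the equation
\begin{equation}\label{psi}
\psi'=z\phi(u+\psi)+\zeta\cL\psi-\zeta Q(\psi,\psi),\qquad\psi(t_0)=0 .
\end{equation}
For $z=0$ the solution is $\psi=0$. Hence the solution exists on $[t_0,t]$ and is holomorphic in $(z,\zeta)$ near $(0,1)$. If $z$ is small and real and $\zeta=1+z$, then (\ref{expansion}) shows that $V=v(u+\psi)$ solves $V'=\zeta f(V)$. In that case,
\begin{equation}\label{rescale}
v\big(t+(t-t_0)z\big)=v(t)\big(u+\psi(t)\big).
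\end{equation}
For general $\zeta$, write $\psi=\sum_{k\ge1}z^k\psi_k(\tau,\zeta)$ and put $\psi_0=u$. Then
\begin{equation}\label{psik}
\psi_k'=\zeta\cL\psi_k+\phi\psi_{k-1}-\zeta\sum_{l=1}^{k-1}Q(\psi_l,\psi_{k-l}),\qquad\psi_k(t_0)=0 .
\end{equation}
Each equation is linear in its unknown, so each $\psi_k$ extends to an entire function of $\zeta$.

\subsection{Bounds on the Coefficients}
Fix $\zeta$ with $|\zeta-1|\le1/(100p)$. For $\tau\in[t_0,t]$, define the weights
\[
\mu_i(\tau)=(t_0/\tau)^{2K}\alpha_iv_i^2(\tau),\qquad\nu_{ij}(\tau)=\mu_i(\tau)\beta_{ij}v_j(\tau),
\]
and let $\|x\|_{q,\tau}^q=\sum_i\mu_i(\tau)|x_i|^q$. Proposition \ref{prop:growth} and the choice of $t_0$ give
\begin{equation}\label{phiint}
\int_{t_0}^t\|\phi\|_{p,\tau}\,d\tau\le p .
\end{equation}
For $1\le k\le n$, we measure $\psi_k$ with the exponent $q=p/k\in[100,p]$. Define
\[
U_k(\tau)^q=\int_{t_0}^\tau\sum_{i,j}\nu_{ij}|\psi_{k,i}|^q,\qquad
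W_k(\tau)^q=\int_{t_0}^\tau\sum_{i,j}\nu_{ij}|\psi_{k,j}|^q,
\]
and let $X_k$ be the largest of $\sup_\tau\|\psi_k\|_{q,\tau}$, $U_k(t)$ and $W_k(t)$. Put $X_0=1$. We claim that
\begin{equation}\label{recursion}
X_k\le pX_{k-1}+4H_k,\qquad\text{where }H_k=\sum_{l=1}^{k-1}X_lX_{k-l}.
\end{equation}

Differentiate $\|\psi_k\|_{q,\tau}^q$ using (\ref{psik}) and $\mu_i'=2(\phi_i-K/\tau)\mu_i$. By (\ref{hardy}), the derivative of the weights contributes at most $2(t_0/\tau)^{2K}\cD(|\psi_k|^{q/2})$. This is absorbed by (\ref{dissipation}), and we are left with
\begin{align*}
\frac d{d\tau}\|\psi_k\|_{q,\tau}^q&+\sum_{i,j}\nu_{ij}\Big(\frac q2|\psi_{k,i}|^q+|\psi_{k,j}|^q\Big)\\
&\le q\sum_i\mu_i|\psi_{k,i}|^{q-1}|\phi_i\psi_{k-1,i}|
+q|\zeta|\sum_{l=1}^{k-1}\sum_{i,j}\nu_{ij}|\psi_{k,i}|^{q-1}|\psi_{l,i}||\psi_{k-l,j}| .
\end{align*}
Note that $1/q=1/p+(k-1)/p=l/p+(k-l)/p$. By H\"older's inequality, the first term on the right is at most $q\|\psi_k\|_{q,\tau}^{q-1}\|\phi\|_{p,\tau}X_{k-1}$. For the second term, we use H\"older's inequality with respect to $\nu_{ij}\,d\tau$ and then Young's inequality. Its integral over $[t_0,\tau]$ is at most
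\[
q|\zeta|U_k(\tau)^{q-1}H_k\le\frac q3U_k(\tau)^q+(3|\zeta|H_k)^q\le\frac q3U_k(\tau)^q+(4H_k)^q .
\]
Since $q/2-q/3\ge1$, we obtain
\[
\|\psi_k\|_{q,\tau}^q+U_k(\tau)^q+W_k(\tau)^q\le E(\tau):=(4H_k)^q+qX_{k-1}\int_{t_0}^\tau\|\psi_k\|_{q,\sigma}^{q-1}\|\phi\|_{p,\sigma}\,d\sigma .
\]
It follows that $E'\le qX_{k-1}E^{1-1/q}\|\phi\|_{p,\tau}$. By (\ref{phiint}), $E(t)^{1/q}\le4H_k+pX_{k-1}$, which proves (\ref{recursion}).

Let $\Sigma_k=\sum_{l=1}^kX_l(20p)^{-l}$, with $\Sigma_0=0$. Then (\ref{recursion}) gives $\Sigma_k\le(1+\Sigma_{k-1})/20+4\Sigma_{k-1}^2$. Since $9/160+1/16<1/8$, induction yields $\Sigma_n\le1/8$.

\subsection{Cauchy's Estimate}
We have $(t_0/t)^{2K}\ge e^{-p}$ and $\sum_i\alpha_iv_i^2\le1$. Hence, with $q=p/k$,
\[
\|v(t)\psi_k(t,\zeta)\|\le\Big(\sum_i\alpha_iv_i^2|\psi_{k,i}|^q\Big)^{1/q}\le e^kX_k .
\]
The entire function $\Psi(z)=v(t)\sum_{k=1}^nz^k\psi_k(t,1+z)$ therefore satisfies $\|\Psi(z)\|\le1/8$ on the circle $|z|=1/(100p)$. By (\ref{rescale}), its $n$-th Taylor coefficient is $(t-t_0)^nv^{(n)}(t)/n!$. Cauchy's estimate gives
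\[
\|v^{(n)}(t)\|\le n!\,\Big(\frac{100p}{t-t_0}\Big)^n .
\]
Finally, $1-e^{-x}\ge x/2$ on $[0,1]$, so $t-t_0\ge tp/(2(p+3K))$. This proves the theorem.

\section{Proof of Theorem \ref{thm:lti}}\label{app:lti}
We split $\Delta v$ into pieces on dyadic time intervals and expand each piece in a damped Fourier series. Let $n=\lceil L\rceil+n_0$, where the absolute constant $n_0$ is fixed below. Put $b=n+K$ and $t_j=2^jb$. Let $J\ge0$ be the least integer with $t_J\ge t_*$. Since $b\ge K$, we have $J+1\le C\log(S/\epsilon)$.

\subsection{Decomposition}
By Assumption \ref{a:scale}, $|f_i|\le4$ on the complex polydisc of radius one around any point of $[0,1]^N$. Thus $v$ extends holomorphically, with $|v_i|\le2$, to the disc of radius $1/4$ around any $t\ge0$. In particular,
\begin{equation}\label{local}
\|\Delta v^{(k)}(t)\|\le3\cdot8^kk!\qquad\text{for }t\ge-1/8,\ k\ge0 .
\end{equation}
Let $\theta$ be the distribution function of the mean of $n+1$ independent uniform variables on $[0,1]$. It is of class $C^n$, rises from $0$ to $1$ on $[0,1]$, and satisfies $|\theta^{(k)}|\le(4n)^k$ for $k\le n$. Set $\theta_{-1}(t)=\theta(8t+1)$ and, for $j\ge0$,
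\[
\theta_j(t)=\theta(t/t_j-1),\qquad\chi_j=\theta_{j-1}-\theta_j .
\]
Then $0\le\chi_j\le1$. The support of $\chi_0$ lies in $[-1/8,2t_0]$, and for $j\ge1$ the support of $\chi_j$ lies in $[t_j/2,2t_j]$. For $t\ge0$ we have $\sum_{j=0}^J\chi_j=1-\theta_J$, and Lemma \ref{lem:convergence} gives $\|\theta_J\Delta v\|\le\epsilon/2$.

Define the damping factors
\[
w_0(t)=e^{-nt/t_0},\qquad w_j(t)=e^{-nt/t_j}(1-e^{-t/t_j})\quad(j\ge1).
\]
Let $G_j$ be the $4t_j$-periodic function that equals $\chi_j\Delta v/w_j$ on $[-t_j,3t_j]$, where the quotient is zero off the support of $\chi_j$. On that support and for $k\le n$, the $k$-th derivative of each of the three factors $\chi_j$, $\Delta v$ and $1/w_j$ is bounded by $Ce^{2n}(Cnb/t_j)^k$. For $\Delta v$, this follows from Theorem \ref{thm:smooth} if $j\ge1$, and from (\ref{local}) and $t_0=b$ if $j=0$. For $1/w_j$ with $j\ge1$, apply Cauchy's estimate to $(1-e^{-t/t_j})^{-1}$ on discs of radius $t_j/4$. By Leibniz's rule,
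\begin{equation}\label{Gbound}
\sup_t\|G_j^{(n)}(t)\|\le(Cnb/t_j)^n .
\end{equation}

\subsection{Approximation}
Jackson's theorem \cite[Chapter 7]{DL} provides a convolution operator $\mathcal J$ with the following properties. It maps $P$-periodic functions to trigonometric polynomials of degree at most $M$, and $\sup\|G-\mathcal JG\|\le(CP/M)\sup\|G'\|$. By linearity, this also holds for vector-valued $G$. Since $\mathcal J$ commutes with differentiation, $T_j=G_j-(I-\mathcal J)^nG_j$ is a real trigonometric polynomial of degree at most $M$, and by (\ref{Gbound}),
\[
\sup_t\|G_j-T_j\|\le(Cnb/M)^n\le e^{-n}
\]
for a suitable $M=O(nb)$.

We compare $w_jT_j$ with $\chi_j\Delta v$ on $t\ge0$. First, $\|w_jT_j-w_jG_j\|\le e^{-n}w_j(t)$, where $w_0\le1$ and $w_j(t)\le\min(t/t_j,t_j/t)$ for $j\ge1$. Second, $w_jG_j-\chi_j\Delta v$ is non-zero only at times $t=\tau+4kt_j$ with $k\ge1$ and $\tau$ in the support of $\chi_j$. There $3t_j\le t\le6kt_j$, and its norm is at most
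\[
3\,w_j(t)/w_j(\tau)\le9e^{-4kn}\le Ce^{-n}t_j/t .
\]
Since $\sum_j\min(t/t_j,t_j/t)\le4$, we conclude that
\[
\Big\|\Delta v(t)-\sum_{j=0}^Jw_j(t)T_j(t)\Big\|\le\frac\epsilon2+Ce^{-n}\le\epsilon
\]
for all $t\ge0$, provided that $n_0$ is large enough.

The sum is a real linear combination of the real and imaginary parts of $e^{\lambda t}$, with
\begin{equation}\label{exponents}
\lambda=\frac{-n-l+\mathrm i\pi k/2}{2^j(n+K)},\qquad l\in\{0,1\},\quad|k|\le M,\quad0\le j\le J .
\end{equation}
These functions form the state of a stable block-diagonal real LTI system that depends only on $\epsilon,\eta,S$. Its order is $O(M(J+1))=O(L(L+K)\log(S/\epsilon))$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Both lower bounds are first constructed on networks that are not strongly connected. We then add a small $\gamma>0$ to every $\beta_{ij}$, and we call this \emph{adding weak links}. The Jacobian of $f$ at $v_\infty$ has non-negative off-diagonal entries and maps $v_\infty$ to $-v_\infty(Bv_\infty)<0$, so it is non-singular. Hence the steady-state persists and is continuous in $\gamma$. So is the solution on bounded time intervals.

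\subsection{The Network}
Let $n=\lfloor L/100\rfloor$, $M=\lfloor nK/4\rfloor$, $P=\lfloor\log_4(S\epsilon^{-1/4})\rfloor$ and $N=PM$. For small $\epsilon_0$, we have $c\,\Gamma\le N\le\Gamma\le1/\epsilon$. The nodes are the pairs $(p,l)$ with $1\le p\le P$ and $1\le l\le M$. Put $r_p=4^{-p}$. Node $(p,l)$ has the curing rate $\delta_p=\max(r_p,1/S)$, the self-infection rate $\delta_p+r_p$, and no other links. Its total rate is at most $11/12$, and its steady-state is
\[
a_p=\frac{r_p}{\delta_p+r_p}\ge\frac{\epsilon^{1/4}}2 .
\]
Let $g(x)=1/(1+e^{-x})$, and let $x_l=K/4+l/n\in[K/4,K/2]$ for $0\le l\le M$. Then
\[
v_{(p,l)}(t)=a_p\,g\Big(r_pt-x_l+\frac1{2n}\Big)
\]
solves (\ref{nimfa}). Since $g(-K/2)>\eta$, we have $\eta v_\infty<v(0)<v_\infty$.

Let $D$ be the $N\times N$ matrix whose column $(p',l')$ is $v(x_{l'}/r_{p'})-v(x_{l'-1}/r_{p'})$. We write $D=\diag(v_\infty)(I\otimes T+E)$, where $E$ contains the blocks with $p\ne p'$, and $T$ is the symmetric $M\times M$ Toeplitz matrix
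\[
T_{ll'}=g\Big(\frac{l'-l+1/2}n\Big)-g\Big(\frac{l'-l-1/2}n\Big).
\]

\subsection{The Smallest Singular Value}
The Fourier transform of $g'$ is $\pi\xi/\sinh(\pi\xi)$. By Poisson summation, the symbol of $T$ at $\omega\in(0,\pi]$ equals
\[
2\pi n\sin\frac\omega2\,\sum_{j\in\mathbb Z}\frac{(-1)^j}{\sinh(\pi n(\omega+2\pi j))}.
\]
The terms with $j=-1,-2,\dots$ alternate, decrease in modulus and start with a positive term, so their sum is non-negative. The terms with $j\ge0$ sum to at least half of the term $j=0$. As $\sin(\omega/2)\ge\omega/\pi$ and $\sinh x\le xe^x$, the symbol is at least
\[
\frac{n\omega}{\sinh(\pi n\omega)}\ge\frac{e^{-\pi^2n}}\pi\ge\frac{\epsilon^{1/10}}\pi .
\]
The symbol is even, so every eigenvalue of $T$ is at least $\epsilon^{1/10}/\pi$.

An entry of $E$ with $|p-p'|=k\ge1$ is a difference of two values of $g$. If $p>p'$, both arguments are at most $-K/8$, and they differ by $4^{-k}/n$. If $p<p'$, both are at least $4^kK/8$. In either case, the entry has modulus at most $4^{-k}e^{-K/8}$ when $K\ge8$. Bounding the spectral norm by the row and column sums gives
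\[
\|E\|_2\le Me^{-K/8}\le K^2e^{-K/8}\le\frac{e^{-K/10}}{2\pi}\le\frac{\epsilon^{1/10}}{2\pi},
\]
because $K\ge L$ is large. Hence $\sigma_{\min}(D)\ge\epsilon^{7/20}/(4\pi)$. After adding weak links, the network is connected, all assumptions and $v(0)\le v_\infty$ still hold, and $\sigma_{\min}(D)\ge\epsilon^{7/20}/13$.

Let $d=\dim_\epsilon(v)$. All columns of $D$ lie within the Euclidean distance $2\epsilon\sqrt N$ of one $d$-dimensional subspace. The Eckart--Young theorem gives
\[
(N-d)\,\frac{\epsilon^{7/10}}{169}\le4\epsilon^2N^2\le4\epsilon N .
\]
For small $\epsilon_0$, this implies $d\ge N/2\ge c\,\Gamma$.

\section{Proof of Theorem \ref{thm:directed}}\label{app:directed}
A directed cycle close to its threshold transports a faint pattern, and directed chains amplify this pattern without disturbing it. We take all curing rates equal to one. All row sums of $B$ will be below $3$, so dividing all rates by $4$ gives Assumption \ref{a:scale} with $S=4$.

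Let $M\equiv3\pmod4$ be a large prime. Let $\xi_k$ be the Legendre symbol of $k$ modulo $M$, except that $\xi_0=1$. By the evaluation of the quadratic Gauss sum, the circulant matrix $H=(\xi_{k-j})$ has $M-1$ eigenvalues of the form $1\pm\mathrm i\sqrt M$. Thus it has $M-1$ singular values equal to $\sqrt{M+1}$. Put $\ell=10^6M$, $h=\lceil3\log_2M\rceil$ and $a=2^{-h}$.

\emph{The cycle.} Each node $i\in\mathbb Z/(M\ell)$ is infected by node $i-1$ at the rate $1/(1-a)$, so its steady-state is $a$. The ratios $\rho_i=v_i/a$ satisfy
\[
\rho_i'=\rho_{i-1}-\rho_i+\frac a{1-a}\rho_{i-1}(1-\rho_i).
\]
On the $k$-th block, $k\ell\le i<(k+1)\ell$, we set $\rho_i(0)=(3+\xi_k)/4$. Then $0\le\rho\le u$ at all times, and the last term lies in $[0,2a]$. By variation of constants, $|\rho_i(t)-\mathrm E[\rho_{i-Z}(0)]|\le2at$, where $Z$ is a Poisson variable with mean $t$. For $t\le M\ell$, Chebyshev's inequality gives $\Pr[|Z-t|\ge\ell/4]\le16\cdot10^{-6}$, and $2at=O(1/M)$. Hence, for large $M$, the centre of block $k$ satisfies
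\begin{equation}\label{tap}
\Big|\rho_{k\ell+\ell/2}(t)-\frac{3+\xi_{k-j}}4\Big|\le10^{-4}\qquad\text{for }t\in[j\ell-\ell/4,\,j\ell],\quad1\le j\le M .
\end{equation}

\emph{The amplifiers.} To each centre we attach a chain of $h$ nodes, each infected by its predecessor at the rate $2$. The last node is present in $\ell$ identical copies, which we call the outputs. All chain nodes start at their steady-states. In total, $N\le3M\ell=O(M^2)$.

Suppose that the centre is held at a constant value $a\rho$. The equilibrium of the chain obeys $1/y_l=1+1/(2y_{l-1})$ with $y_0=a\rho$, so $y_h=1/(2-2a+1/\rho)$. As $a\to0$, this tends to $1/3$ for $\rho=1$ and to $1/4$ for $\rho=1/2$. The distances $e_l$ to this equilibrium satisfy $e_l'\le-e_l+2e_{l-1}$ almost everywhere, with $e_0=0$. Hence $e_h\le4^he^{-t/2}$ after a time $t$, from any initial state. For $t=\ell/4$ this tends to zero as $M\to\infty$. By (\ref{tap}) and comparison with constant inputs, the outputs of chain $k$ at time $j\ell$ lie within $5\cdot10^{-4}$ of $(7+\xi_{k-j})/24$. After adding weak links, the network is strongly connected, these errors are below $10^{-3}$, and $v(0)\ge v_\infty/3$.

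\emph{The rank.} Let $d=\dim_{1/100}(v)$. Approximate $v(\ell),\dots,v(M\ell)$ within $1/100$ in a $d$-dimensional subspace, and average the approximations over the $\ell$ outputs of each chain. This gives an $M\times M$ matrix of rank at most $d$. Since $N\le3M\ell$, its Frobenius distance to the matrix of true outputs is at most $\sqrt3M/100$. Hence $H$ lies within the Frobenius distance $24(\sqrt3/100+10^{-3})M<M/2$ of a matrix of rank at most $d+1$. The Eckart--Young theorem gives $(M-2-d)(M+1)\le M^2/4$. Thus $d\ge3M/4-2\ge c\sqrt N$.

\section{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}
\subsection{The Surrogate Network}
Let $\ell=\log(S/(\eta\epsilon))$ and $\epsilon'=\epsilon/(8\sqrt S\,t_*^{K+1})$, where $t_*=KS^2(6/\epsilon)^3$. Then $\log(1/\epsilon')\le C\ell^2$. Theorem \ref{thm:lti} with the accuracy $\epsilon'$ yields a matrix $Y$ with $m\le C\ell^6$ columns.

We require that $\tilde By=By$ for $y=u$, for $y=v_\infty$ and for every column $y$ of $Y$. These are $N(m+2)$ linear equations in the unknowns $\alpha_i\tilde\beta_{ij}=\alpha_j\tilde\beta_{ji}\ge0$, with one unknown for each link of $B$. The matrix $B$ itself is a solution. By Carath\'eodory's theorem for cones, there is a solution with at most $N(m+2)$ non-zero unknowns. It has properties 1 and 2, and it satisfies Assumptions \ref{a:rates}--\ref{a:scale}.

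Both $B$ and $\tilde B$ are self-adjoint and non-negative, with row sums at most one. Their operator norms are therefore at most one. With $\tilde f$ denoting the vector field for $\tilde B$, we obtain
\begin{equation}\label{defect}
\|f(v(t))-\tilde f(v(t))\|\le\|(B-\tilde B)v(t)\|\le2\epsilon'\qquad\text{for all }t\ge0 .
\end{equation}

\subsection{Stability}
Let $\Phi_t$ be the flow of $\tilde f$, and let $\eta v_\infty\le x\le u$. Put $y(t)=\Phi_t(x)$. A solution $w$ of the variational equation satisfies $w'=-(\delta+\tilde By)w+(u-y)(\tilde Bw)$. Hence $\|w(t)\|\le e\|w(0)\|$ for $t\le1$. For $t\ge1$, let $E=\sum_i\alpha_iw_i^2/(1-y_i)$. From $y_i'\le(1-y_i)(\tilde By)_i$ and Lemma \ref{lem:spectral} for $\tilde B$,
\[
E'\le2\langle w,\tilde Bw\rangle-2\sum_i\alpha_i\frac{\delta_iw_i^2}{1-y_i}\le\frac{2K}tE .
\]
By (\ref{slower}), $E(1)\le2S\|w(1)\|^2$. Thus $\|D\Phi_t(x)\|\le e\sqrt{2S}\max(1,t)^K$.

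Since $v(\tau)\ge\eta v_\infty$ at all times, this bound applies to $x=v(\tau)$. Differentiating $\tau\mapsto\Phi_{t-\tau}(v(\tau))$ gives
\[
v(t)-\tilde v(t)=\int_0^tD\Phi_{t-\tau}(v(\tau))\big(f(v(\tau))-\tilde f(v(\tau))\big)\,d\tau .
\]
For $t\le t_*$, (\ref{defect}) yields $\|v(t)-\tilde v(t)\|\le2e\sqrt{2S}\,t_*^{K+1}\epsilon'\le\epsilon$. For $t\ge t_*$, both solutions lie within $\epsilon/2$ of $v_\infty$ by Lemma \ref{lem:convergence}. This proves property 3.

\begin{thebibliography}{99}
\bibitem{LY} A.~Lajmanovich and J.~A. Yorke, ``A deterministic model for gonorrhea in a nonhomogeneous population,'' \emph{Mathematical Biosciences}, vol.~28, pp.~221--236, 1976.

\bibitem{VOK} P.~Van~Mieghem, J.~Omic, and R.~Kooij, ``Virus spread in networks,'' \emph{IEEE/ACM Transactions on Networking}, vol.~17, no.~1, pp.~1--14, 2009.

\bibitem{PV} B.~Prasse and P.~Van~Mieghem, ``The viral state dynamics of the discrete-time NIMFA epidemic model,'' arXiv:1903.08027, 2019.

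\bibitem{PVrec} B.~Prasse and P.~Van~Mieghem, ``Network reconstruction and prediction of epidemic outbreaks for NIMFA processes,'' arXiv:1811.06741, 2018.

\bibitem{PVpred} B.~Prasse and P.~Van~Mieghem, ``Predicting dynamics on networks hardly depends on the topology,'' arXiv:2005.14575, 2020.

\bibitem{Liu} F.~Liu, S.~Cui, X.~Li, and M.~Buss, ``On the stability of the endemic equilibrium of a discrete-time networked epidemic model,'' arXiv:2001.07451, 2020.

\bibitem{PSPV} R.~Persoons, M.~Sensi, B.~Prasse, and P.~Van~Mieghem, ``Transition from time-variant to static networks: Timescale separation in $N$-intertwined mean-field approximation of susceptible-infectious-susceptible epidemics,'' \emph{Physical Review E}, vol.~109, 034308, 2024.

\bibitem{PeV} R.~Persoons and P.~Van~Mieghem, ``The NIMFA conjecture -- a proof for humans,'' arXiv:2612.34343, 2026.

\bibitem{PVthr} B.~Prasse and P.~Van~Mieghem, ``Time-dependent solution of the NIMFA equations around the epidemic threshold,'' \emph{Journal of Mathematical Biology}, vol.~81, 2020.

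\bibitem{BOMP} S.~Bonaccorsi, S.~Ottaviano, D.~Mugnolo, and F.~De~Pellegrini, ``Epidemic outbreaks in networks with equitable or almost-equitable partitions,'' \emph{SIAM Journal on Applied Mathematics}, vol.~75, no.~6, pp.~2421--2443, 2015.

\bibitem{PDV} B.~Prasse, K.~Devriendt, and P.~Van~Mieghem, ``Clustering for epidemics on networks: a geometric approach,'' arXiv:2102.13151, 2021.

\bibitem{BJL} K.~Bhaskaran, S.~Jain, and M.~Li, ``Nonlinear model reduction of complex networks via spectral submanifolds,'' arXiv:2607.24121, 2026.

\bibitem{Kel} D.~Keliger, ``Universality of SIS epidemics starting from small initial conditions,'' arXiv:2204.02092, 2022.

\bibitem{KH} D.~Keliger and I.~Horv\'ath, ``Why is it easier to predict the epidemic curve than to reconstruct the underlying contact network?'' arXiv:2506.00059, 2025.

\bibitem{Ang} S.~B. Angenent, ``Nonlinear analytic semiflows,'' \emph{Proceedings of the Royal Society of Edinburgh A}, vol.~115, pp.~91--107, 1990.

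\bibitem{LP} V.~A. Liskevich and M.~A. Perelmuter, ``Analyticity of submarkovian semigroups,'' \emph{Proceedings of the American Mathematical Society}, vol.~123, pp.~1097--1104, 1995.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.

\bibitem{Smith} H.~L. Smith, \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.
\end{thebibliography}
\end{document}
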